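# The turnpike property for agent systems with Coulomb and Riesz repulsion in discrete time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ individually controlled agents in $\mathbb R^d$ with a quadratic tracking cost, linear attraction and the singular repulsive potential $|\xi|^{-s}/s$, where $0<s\le d-2$, or $d=1$ and $0<s<1$. We show that the optimal steady states are exactly the weighted Fekete configurations. For initial data with bounded energy and bounded mean square force, the explicit Euler discretization has the turnpike property uniformly in $N$, in the horizon, and in all step sizes below a threshold independent of $N$. In the Coulomb case $s=d-2$, the optimal agents approach the uniform distribution on an explicit ball exponentially fast in the interior of the time interval, up to the optimal Wasserstein error $N^{-1/d}$. The same estimates hold in continuous time. In the Coulomb case they fail for the implicit Euler scheme, if all of its solutions are admitted.

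## 1 Introduction

Many models of collective motion combine attraction at long range with a repulsion that becomes infinite at contact. A standard example is Newtonian repulsion with linear attraction [12]. We study the controlled system

$$\dot\psi_k=\frac1N\sum_{l\ne k}P(\psi_k,\psi_l)(\psi_l-\psi_k)+u_k,\qquad P(\xi,\eta)=a-|\xi-\eta|^{-s-2},\tag{1}$$

where $\psi_k\in\mathbb R^d$, $a\ge0$ and $0<s<d$. The desired position is the origin, and for $\gamma>0$ the cost is

$$\int_0^T\frac1N\sum_{k=1}^N\big(|\psi_k|^2+\gamma|u_k|^2\big)\,dt.\tag{2}$$

A turnpike theorem says that optimal solutions stay close to solutions of a static problem, except near the ends of the time interval. For large systems it is useful only if its constants do not depend on $N$ or on the time step $h$.

Gugat, Herty, Liu and Segala [14] obtained such a theorem for the explicit Euler scheme, following the continuous-time result [15] and the notion of interior decay from [13]. Herty and Zhou proved exponential estimates and treated second-order models [16, 17]. Cassini and Segala added noise and exponential integrators [7]. In these works the kernel is regular and the turnpike is a consensus state. Bonnet-Weill, Colombo, Shishmintsev and Trélat [4] allow more general steady states in the mean-field problem. They assume twice differentiable data and second-order conditions at the steady state. For singular particle systems, controllability is studied in [22], but we know of no turnpike theorem.

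For (1) the existing approach breaks down in three places. Consensus has infinite energy, so the static problem is no longer trivial. The cheap control of [14] cancels the interaction, and its cost is estimated through $\|P\|_\infty$. Finally, for $d\ge2$ the relevant energy is nonconvex, and no nondegeneracy of its minimizers is available.

We prove a global turnpike theorem for (1)–(2) when $0<s\le d-2$, and also when $d=1$. A virial identity determines the turnpike and gives strict dissipativity (Section 3.1). The main step is a new cheap control (Section 3.2). It leads every collision-free configuration to an energy minimizer, at a cost bounded independently of $N$ by the excess energy plus the squared distance. Section 4 treats continuous time. Section 5 shows that the choice of integrator matters.

## 2 The discrete-time optimal control problem

Let $N\ge2$. For $x,y\in(\mathbb R^d)^N$ put

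$$\langle x,y\rangle=\frac1N\sum_kx_k\cdot y_k,\qquad x_{kl}=x_k-x_l,\qquad m(x)=\frac1N\sum_kx_k,\qquad\mu_x=\frac1N\sum_k\delta_{x_k}.$$

Norms and gradients of configurations refer to this inner product. The quadratic Wasserstein distance $W_2(\mu_x,\mu_y)$ is the minimum of $\|x-y\|$ over all relabellings of $x$. Define

$$G(\xi)=\frac{|\xi|^{-s}}s,\qquad K=-\nabla G,\qquad E_0(x)=\frac1{2N^2}\sum_{k\ne l}G(x_{kl}),\qquad F_k(x)=\frac1N\sum_{l\ne k}K(x_{kl}).$$

Then $F=-\nabla E_0$, and the drift in (1) is $f(x)=F(x)-a(x-m(x))$. Since $K$ is odd,

$$\langle w,F(x)\rangle=\frac1{2N^2}\sum_{k\ne l}w_{kl}\cdot K(x_{kl}),\qquad\text{in particular}\quad\langle x,F(x)\rangle=sE_0(x).\tag{3}$$

Let $t_i=ih$ and $T=Mh$. Unless stated otherwise, we assume

$$0<h\le h_0:=\frac1{1+(s+2)a}.$$

With $g(x,u)=\|x\|^2+\gamma\|u\|^2$, the discrete problem is

$$V_M(\psi^0)=\min\Big\{\sum_{i=0}^{M-1}h\,g(\psi^i,u^i)+h\|\psi^M\|^2\ :\ \psi^{i+1}=\psi^i+h\big(f(\psi^i)+u^i\big)\Big\},\tag{4}$$

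where $\psi^0,\dots,\psi^{M-1}$ must be collision-free. This is the problem of [14] with $M+1$ steps, after removing the last control, whose optimal value is zero.

The minimum exists. Along a minimizing sequence the states and controls are bounded. Hence so are $F(\psi^i)$ and, by (3), $E_0(\psi^i)$ for $i<M$. We use the dynamic programming principle in its usual form: tails of optimal pairs are optimal.

The *static problem* is to minimize $g(x,u)$ subject to $f(x)+u=0$. To describe its solutions, define $\kappa>0$ and $\omega$ by

$$\gamma\kappa\big((s+1)\kappa+(s+2)a\big)=1,\qquad\omega=\kappa+a,\tag{5}$$

and put

$$E(x)=E_0(x)+\frac\omega2\|x\|^2,\qquad\mathcal E=E-\min E.$$

The minimizers of $E$ are the *weighted Fekete configurations*. They form a compact set $\mathcal F_N$ that is invariant under relabelling. We write $\operatorname{dist}(x)$ for the distance from $x$ to $\mathcal F_N$. Lemma 3.1 will show that the static optimizers are exactly the pairs $(y,-\kappa y)$ with $y\in\mathcal F_N$.

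For a probability measure $\mu$ let

$$I(\mu)=\frac12\iint G(\xi-\eta)\,d\mu\,d\mu+\frac\omega2\int|\xi|^2d\mu.$$

Constants $c,C>0$ depend only on $d,s,a,\gamma$ and, where initial data are involved, on the number $A$ in Theorem 2.2. Averaging $E$ over independent samples, and comparing $x$ with $x-m(x)$, we obtain

$$\min E\le\inf I,\qquad E_0(x)+\|x\|^2\le C(1+\mathcal E(x)),\qquad\frac\omega2|m(x)|^2\le\mathcal E(x).\tag{6}$$

For $y\in\mathcal F_N$ we have $m(y)=0$ and $F(y)=\omega y$. Thus $sE_0(y)=\omega\|y\|^2$ and $\min E=(\frac1s+\frac12)\omega\|y\|^2$. So all Fekete configurations have the same norm.

We do not know whether they are all congruent. The next lemma makes this irrelevant.

**Lemma 2.1.** *For every $n$, the function $V_n$ is constant on $\mathcal F_N$.*

*Proof.* Fix $y\in\mathcal F_N$ and put $\Theta(r)=(1-ha)r+h\omega r^{-s-1}$. Then $ry+hf(ry)=\Theta(r)y$.

If $\|x\|=r\|y\|$, then $E_0(x)\ge r^{-s}E_0(y)$, because $y$ minimizes $E_0$ on its sphere. By (3),

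$$\|x+hf(x)\|\ge\frac{\langle x,x+hf(x)\rangle}{\|x\|}\ge\Theta(r)\|y\|.$$

The function $\Theta$ is convex. At its minimum point $r_*$ we have $\Theta(r_*)=(1-ha)\frac{s+2}{s+1}r_*\ge r_*$, since $h\le h_0$.

Let $(\psi,u)$ be an admissible pair starting from $y'\in\mathcal F_N$. Put

$$r_i=\|\psi^i\|/\|y\|,\qquad\varrho_0=r_0=1,\qquad\varrho_{i+1}=\min\{r_{i+1},\Theta(\varrho_i)\}.$$

For each $i$, either $\varrho_i=r_i$ or $r_*\le\varrho_i<r_i$. In both cases $\Theta(\varrho_i)\le\Theta(r_i)$. The trajectory $\varrho_iy$ therefore needs controls of norm

$$\frac{\|y\|}h\big(\Theta(\varrho_i)-r_{i+1}\big)_+\le\frac{\|y\|}h\big(\Theta(r_i)-r_{i+1}\big)_+\le\|u^i\|.$$

Its states have norm at most $\|\psi^i\|$. Hence $V_n(y)\le V_n(y')$, and we conclude by symmetry. ∎

We measure the deviation of an optimal pair from the static solutions by

$$\mathcal R(\tau)=\sum_{\tau\le t_i\le T-\tau}h\big(\mathcal E(\psi^i)+\|u^i+\kappa\psi^i\|^2\big)+\max_{\tau\le t_i\le T-\tau}\operatorname{dist}(\psi^i)^2.$$

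We set $\mathcal R(\tau)=0$ if the range of indices is empty. Unlike in [14], both ends of the interval are excluded, because the static control is not zero and the final state is free.

**Definition 2.1.** A family of problems has the *uniform turnpike property with interior decay* if there are $\tau_0$ and a function $\beta$, with $\beta(\tau)\to0$ as $\tau\to\infty$, such that every optimal pair of every problem in the family satisfies $\mathcal R(\tau)\le\beta(\tau)$ for $\tau\ge\tau_0$.

Our assumption on the exponent is

$$0<s\le d-2,\qquad\text{or}\qquad d=1\ \text{ and }\ 0<s<1.\tag{H}$$

**Theorem 2.2.** *Assume (H) and fix $A>0$. Consider all problems (4) with $N\ge2$, $0<h\le h_0$, $M\ge1$ and*

$$E(\psi^0)+h\|F(\psi^0)\|^2\le A.$$

*The following statements hold, with $\tau_0,\beta,c,C$ depending only on $d,s,a,\gamma,A$.*

*(a) This family has the uniform turnpike property with interior decay.*

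*(b) In the Coulomb case $d\ge3$, $s=d-2$, we have $\mathcal R(\tau)\le C(e^{-c\tau}+N^{-2/d})$ for $\tau\ge\tau_0$. If $\bar\mu$ is the uniform probability measure on the centred ball of radius $R=\omega^{-1/d}$, then*

$$W_2^2(\mu_{\psi^i},\bar\mu)\le C\big(e^{-ct_i}+e^{-c(T-t_i)}+N^{-2/d}\big)\qquad\text{for }\tau_0\le t_i\le T-\tau_0.\tag{7}$$

*(c) If $d=1$, then $\mathcal R(\tau)\le Ce^{-c\tau}$ for $\tau\ge\tau_0$.*

The term $N^{-2/d}$ in (7) is optimal. Indeed, $N$ balls of radius $cN^{-1/d}$ cover at most half of $\bar\mu$, so $W_2^2(\mu_x,\bar\mu)\ge cN^{-2/d}$ for every $x$.

For $s\le d-2$ the hypothesis on $\psi^0$ holds, for example, for agents in a fixed ball with mutual distances at least $cN^{-1/d}$. No closeness to the turnpike is assumed.

## 3 The turnpike property with interior decay

### 3.1 Strict dissipativity

This subsection does not use (H). For an admissible pair put $v^i=(\psi^{i+1}-\psi^i)/h$ and

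$$D_i=\gamma\|u^i+\kappa\psi^i\|^2+2\gamma\kappa s\,\mathcal E(\psi^i)+2\gamma\kappa a|m(\psi^i)|^2+\gamma\kappa h\|v^i\|^2.$$

We have $v^i+\nabla E(\psi^i)=u^i+\kappa\psi^i+a\,m(\psi^i)$. Together with (6), this gives

$$cD_i\le\|v^i+\nabla E(\psi^i)\|^2+\mathcal E(\psi^i)+h\|v^i\|^2\le CD_i,\qquad h\|\nabla E(\psi^i)\|^2\le CD_i.\tag{8}$$

**Lemma 3.1.** *With $\bar g_N=2\gamma\kappa s\min E$, every admissible pair satisfies*

$$h\big(g(\psi^i,u^i)-\bar g_N\big)+\gamma\kappa\big(\|\psi^{i+1}\|^2-\|\psi^i\|^2\big)=hD_i.\tag{9}$$

*The static problem has the value $\bar g_N$. Its solutions are exactly the pairs $(y,-\kappa y)$ with $y\in\mathcal F_N$.*

*Proof.* Write $x,u,v$ for $\psi^i,u^i,v^i$. By (3),

$$\frac{\|x+hv\|^2-\|x\|^2}h=2sE_0(x)-2a\|x\|^2+2a|m(x)|^2+2\langle x,u\rangle+h\|v\|^2.$$

Multiply by $\gamma\kappa$, add $g(x,u)$ and complete the square in $u$. The remaining coefficient of $\|x\|^2$ is $1-\gamma\kappa^2-2\gamma\kappa a$, which equals $\gamma\kappa s\omega$ by (5). This proves (9).

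For a stationary pair, (9) gives $g\ge\bar g_N$, with equality only if $x\in\mathcal F_N$ and $u=-\kappa x$. These pairs are stationary because $f(y)=\kappa y$ on $\mathcal F_N$, and they give equality. ∎

The discretization error $\gamma\kappa h\|v^i\|^2$ has a favourable sign. This is why the stiffness of $F$ causes no step size restriction.

We next show that the excess energy controls the distance to $\mathcal F_N$, in the form

$$\operatorname{dist}(x)^2\le L\,\mathcal E(x)+\varepsilon\qquad\text{for all }x.\tag{10}$$

**Lemma 3.2.** *For every $\varepsilon>0$ there is $L\ge1$, independent of $N$, for which (10) holds. If $d=1$, then (10) holds with $L=C$ and $\varepsilon=0$.*

*Proof.* If $d=1$, then $E$ is $\omega$-convex on each set of configurations with a fixed ordering. Each such set contains a Fekete configuration. This gives the second claim.

In general $\operatorname{dist}^2\le C(1+\mathcal E)$ by (6). So it suffices to show that $\mathcal E(x^n)\to0$ implies $\operatorname{dist}(x^n)\to0$, for configurations with $N_n$ agents. If $N_n$ is bounded, this follows by compactness.

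Let $N_n\to\infty$. The measures $\mu_{x^n}$ are tight, and $\limsup E(x^n)\le\inf I$. Truncating $G$ shows that both terms of $E$ are lower semicontinuous along weakly convergent subsequences. Hence every limit minimizes $I$, and the second moments converge.

The minimizer of $I$ is unique, since the Riesz kernel is strictly positive definite for $0<s<d$ [19]. So $\mu_{x^n}$ converges to it in $W_2$. The same holds for Fekete configurations with $N_n$ agents. Therefore $\operatorname{dist}(x^n)\to0$. ∎

In the Coulomb case we use the classical smearing of charges, as in [25]. Fix a smooth radial probability density $\chi$ supported in the open ball of radius $1/2$, and put

$$\chi_\delta=\delta^{-d}\chi(\cdot/\delta),\qquad\rho_x=\mu_x*\chi_\delta,\qquad G_\delta=G*\chi_\delta*\chi_\delta.$$

Here $-\Delta G=c_d\delta_0$ with $c_d=|\mathbb S^{d-1}|$. By Newton's theorem:

- $0\le G_\delta\le\min\{G,C\delta^{2-d}\}$;
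- $G_\delta(\xi)=G(\xi)$ for $|\xi|\ge\delta$;
- $\nabla G_\delta$ equals $\nabla G$ times a factor in $[0,1]$.

For a vector field $b$ we write $b(x)=(b(x_k))_k$.

**Lemma 3.3.** *Let $d\ge3$ and $s=d-2$, and let $\bar\mu$ be as in Theorem 2.2. For every collision-free $x$ and every 1-Lipschitz field $b$,*

$$W_2^2(\mu_x,\bar\mu)\le C\big(\mathcal E(x)+N^{-2/d}\big),\tag{11}$$

$$|\langle b(x),\nabla E(x)\rangle|\le C\big(\|b(x)\|^2+\mathcal E(x)+N^{-2/d}\big).\tag{12}$$

*In particular, (10) holds with $L=C$ and $\varepsilon=CN^{-2/d}$.*

Inequality (11) is a $W_2$ version, for quadratic confinement, of the $W_1$ inequality of Chafaï, Hardy and Maïda [8]. Its proof is related to the comparison of $W_2$ with $\dot H^{-1}$ in [23]. Inequality (12) is a form of Serfaty's commutator estimate [26]; see also [24]. We prove both.

*Proof.* Let $\delta=N^{-1/d}$, $\rho=\rho_x$ and $X=\mathcal E(x)+\delta^2$. Put $Z=K*(\rho-\bar\mu)$, so that $\operatorname{div}Z=c_d(\rho-\bar\mu)$.

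On the closed ball $B_R$ we have $K*\bar\mu(\xi)=\omega\xi$. Hence $\zeta=G*\bar\mu+\frac\omega2|\xi|^2-\text{const}$ vanishes there, for a suitable constant. For $r=|\xi|>R$ its radial derivative is $\omega r-r^{1-d}$. It follows that $\zeta\ge\frac\omega2(r-R)_+^2$ and $|\nabla\zeta|^2\le C\zeta$.

Expanding $I$ gives

$$I(\rho)-I(\bar\mu)=\frac1{2c_d}\|Z\|_{L^2}^2+\int\zeta\,d\rho,\qquad I(\rho)+\frac1{2N^2}\sum_{k\ne l}(G-G_\delta)(x_{kl})\le E(x)+C\delta^2.$$

Both relations also hold with $\lambda\delta$ in place of $\delta$. Choose the constant $\lambda$ so large that $G_{\lambda\delta}\le G/2$ on $B_\delta$. Since $\min E\le I(\bar\mu)$, we obtain

$$\|Z\|_{L^2}^2+\int\zeta\,d\rho+\frac1{N^2}\sum_{0<|x_{kl}|\le\delta}|x_{kl}|^{-s}\le CX.\tag{13}$$

Moreover, counting the pairs $k=l$ as well,

$$\delta^2\|\rho\|_{L^2}^2\le C\delta^{2-d}N^{-2}\,\#\{(k,l):|x_{kl}|\le\delta\}\le CX.$$

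*Proof of (11).* Let $w=W_2(\rho,\bar\mu)$. Kantorovich duality and Brenier's theorem [27] give a Lipschitz function $\varphi$ on $B_R$ with

$$\int\varphi\,d\bar\mu=0,\qquad\int|\nabla\varphi|^2d\bar\mu=w^2,\qquad\int Q\,d\rho=\frac{w^2}2,$$

where $Q(\xi)=\min_{\eta\in B_R}\{\varphi(\eta)+\frac12|\xi-\eta|^2\}$.

Put $\xi^*=\xi$ on $B_R$ and $\xi^*=R^2\xi/r^2$ outside. Then $Q(\xi)\le\varphi(\xi^*)+2(r-R)_+^2$. Also $Q(\xi)\le\frac12(r+R)^2$, because $\min\varphi\le0$.

Let $\vartheta$ be a smooth cutoff equal to $1$ on $B_{2R}$ and to $0$ outside $B_{3R}$. Put $\tilde\varphi(\xi)=\vartheta(\xi)\varphi(\xi^*)$. A convex combination of the two bounds gives $Q\le\tilde\varphi+5(r-R)_+^2$. By Poincaré's inequality, $\|\nabla\tilde\varphi\|_{L^2}\le Cw$. Hence

$$\frac{w^2}2\le\int\tilde\varphi\,d(\rho-\bar\mu)+C\int\zeta\,d\rho\le Cw\|Z\|_{L^2}+CX.$$

So $w^2\le CX$, and (11) follows from $W_2(\mu_x,\rho)\le\delta$. Applying (11) to $x$ and to a Fekete configuration gives (10).

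*Proof of (12).* Let $F^\delta$ be the force defined with $G_\delta$. Symmetrizing as in (3) and using (13), we get $|\langle b(x),F(x)-F^\delta(x)\rangle|\le CX$. Next,

$$F_k^\delta(x)-\omega x_k=\big(\chi_\delta*(Z-\nabla\zeta)\big)(x_k).$$

The contribution of $\nabla\zeta$ is at most $C\|b(x)\|\sqrt X$. The contribution of $Z$ differs from $\int b\cdot Z\,d\rho$ by at most $\delta\|Z\|_{L^2}\|\rho\|_{L^2}\le CX$.

Since $Z$ is a gradient,

$$\int b\cdot Z\,d\rho=\int b\cdot Z\,d\bar\mu+\frac1{c_d}\int b\cdot\operatorname{div}\Big(Z\otimes Z-\frac12|Z|^2\,\mathrm{Id}\Big)\,d\xi.$$

The field $Z$ is Lipschitz and is $O(r^{-d})$ at infinity. Integration by parts therefore bounds the last term by $C\|Z\|_{L^2}^2$. For the first term use $\|b\|_{L^2(\bar\mu)}\le\|b(x)\|+W_2(\mu_x,\bar\mu)$ and (11). ∎

Put $\epsilon_N=N^{-2/d}$ in the Coulomb case and $\epsilon_N=1$ otherwise. Then (12) holds for every $0<s<d$ with $\epsilon_N$ in place of $N^{-2/d}$. Outside the Coulomb case this follows directly from (3) and (6).

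The next lemma converts summed estimates into pointwise ones.

**Lemma 3.4.** *There is a constant $\sigma_0\in(0,1]$ such that every admissible pair satisfies*

$$W_2^2(\mu_{\psi^p},\mu_{\psi^q})\le C\sum_{i=p}^{q-1}h(D_i+\epsilon_N)\qquad\text{if }0\le t_q-t_p\le\sigma_0.$$

*Proof.* Choose $n\in\{p,\dots,q\}$ maximizing $w=W_2(\mu_{\psi^p},\mu_{\psi^n})$. Let $y=\psi^p$, and let $x$ be an optimal relabelling of $\psi^n$. We construct a test function that realizes the multidimensional Rio inequality of [3].

By cyclical monotonicity, $x_k\in\partial\varphi(y_k)$ for a convex function $\varphi$. The Legendre transform $\Xi$ of $\varphi+\frac12|\cdot|^2$ satisfies $0\le\nabla^2\Xi\le\mathrm{Id}$ and $\nabla\Xi(x_k+y_k)=y_k$. Put

$$\phi(\xi)=\tfrac12|\xi|^2-\tfrac12\Xi(2\xi),\qquad b=\nabla\phi.$$

Then $b$ is 1-Lipschitz and $b(\frac{x_k+y_k}2)=\frac{x_k-y_k}2$. Expanding about this midpoint gives

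$$\phi(x_k)-\phi(y_k)\ge\tfrac14|x_k-y_k|^2,\qquad|b(y_k)|\le|x_k-y_k|.$$

By the choice of $n$, we have $\|b(\psi^i)\|\le2w$ for $p\le i\le q$. Using (8) and (12),

$$\frac{w^2}4\le\sum_{i=p}^{n-1}\Big(h\langle b(\psi^i),v^i\rangle+\frac{h^2}2\|v^i\|^2\Big)\le C\sum_{i=p}^{q-1}h\big(w^2+D_i+\epsilon_N\big).$$

For small $\sigma_0$ the term $w^2$ on the right is absorbed. ∎

### 3.2 The cheap control

The static feedback $u=-\kappa\psi$ is not suitable as a cheap control. For instance, it keeps agents that start on a line through the origin on that line forever. We instead use proximal steps as in [18], with geometrically increasing step lengths. Each step produces a configuration of the following kind.

**Definition 3.1.** A collision-free configuration $y$ is *$\Lambda$-stable* if, for every $k$, the potential $U_k(\xi)=\frac1N\sum_{l\ne k}G(\xi-y_l)$ satisfies

$$U_k(y_k+\xi)\ge U_k(y_k)+\nabla U_k(y_k)\cdot\xi-\frac\Lambda2|\xi|^2\qquad\text{for all }\xi\in\mathbb R^d.\tag{14}$$

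Two configurations $x,y$ form a *monotone pair* if $x_{kl}\cdot y_{kl}\ge0$ for all $k,l$.

Every collision-free configuration is $\Lambda$-stable for large $\Lambda$, since $U_k$ is nonnegative and is smooth near $y_k$.

For $\lambda\ge0$, a minimizer $y$ of $E+\frac\lambda2\|\cdot-x\|^2$ is $(\omega+\lambda)$-stable, as one sees by moving one agent. If $\lambda>0$, then $x,y$ form a monotone pair, as one sees by exchanging two agents.

**Lemma 3.5.** *Let $0<s\le d-2$, and let $x,y$ be a monotone pair of $\Lambda$-stable configurations. Then every $z$ on the segment $[y,x]$ is collision-free, and*

$$\|F(z)-F(y)\|\le C\Lambda\|x-y\|.$$

*Proof.* It suffices to prove that $z$ is collision-free and $\|F(z)-F(y)\|\le C\Lambda\|z-y\|$ on the half of the segment next to $y$. The other half follows by exchanging $x$ and $y$ and passing through the midpoint.

On the first half, monotonicity gives $|z_{kl}|\ge\frac12|y_{kl}|$, as in displacement interpolation [21]. Put $w=z-y$.

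*The case $s<d-2$.* Here $\Delta G=-(d-2-s)|\xi|^{-s-2}$, and (14) gives $\Delta U_k(y_k)\ge-d\Lambda$. This use of the Laplacian follows [2]. We obtain

$$\frac1N\sum_{l\ne k}|y_{kl}|^{-s-2}\le C\Lambda.$$

The mean value theorem gives

$$|F_k(z)-F_k(y)|\le\frac CN\sum_{l\ne k}|y_{kl}|^{-s-2}(|w_k|+|w_l|).$$

Schur's test finishes this case.

*The case $s=d-2$.* The last sum may now lose a factor $\log N$, so we need cancellation. We combine a variant of Lieb's separation argument (see [25]), Loeper's estimate [20], and the quadratic growth argument for the obstacle problem [6].

**Separation.** Fix $k\ne l$ and average (14) over the sphere $|\xi|=2|y_{kl}|$. By Newton's theorem, the average of each term of $U_k$ is at most its value at the centre. For the term $l$ it is smaller by $(1-2^{-s})G(y_{kl})/N$. Hence

$$(1-2^{-s})G(y_{kl})/N\le2\Lambda|y_{kl}|^2.$$

Thus $|y_{kl}|\ge2\delta$ with $\delta=c(N\Lambda)^{-1/d}$.

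Smear the charges at this scale. On the whole half segment the smeared charges have disjoint supports, and $\rho_z\le C\Lambda$. Put $H_z=\frac1N\sum_lG_\delta(\cdot-z_l)$. Then $F_k(z)=-\nabla H_z(z_k)$ exactly, and so

$$F_k(z)-F_k(y)=-\nabla(H_z-H_y)(z_k)-\big(\nabla H_y(z_k)-\nabla H_y(y_k)\big).\tag{15}$$

**The first term.** It equals $(\chi_\delta*Y)(z_k)$, where $Y=K*(\rho_z-\rho_y)$. We have $\rho_z-\rho_y=-\operatorname{div}j$ with

$$j=\int_0^1\frac1N\sum_lw_l\,\chi_\delta(\cdot-y_l-\theta w_l)\,d\theta.$$

For each $\theta$ the supports are disjoint, so $\|j\|_{L^2}^2\le C\Lambda\|w\|^2$. By Plancherel's theorem, $\|Y\|_{L^2}\le c_d\|j\|_{L^2}$. Jensen's inequality yields

$$\frac1N\sum_k|(\chi_\delta*Y)(z_k)|^2\le\int|Y|^2d\rho_z\le C\Lambda^2\|w\|^2.$$

**The second term.** Fix $k$ and put

$$\phi(\xi)=H_y(y_k+\xi)-H_y(y_k)-\nabla H_y(y_k)\cdot\xi.$$

We have $H_y=\chi_\delta*\chi_\delta*U_k+\frac1NG_\delta(\cdot-y_k)$. The last summand lies between $0$ and $C\Lambda\delta^2$ and has zero gradient at $y_k$. The first summand agrees with $U_k$ near $y_k$. Convolving (14) with $\chi_\delta*\chi_\delta$ therefore gives

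$$\phi(\xi)\ge-C\Lambda(|\xi|^2+\delta^2).$$

Since $\Delta H_y=-c_d\,\chi_\delta*\rho_y$, we also have $|\Delta\phi|\le C\Lambda$ and $|\nabla\Delta\phi|\le C\Lambda/\delta$.

Let $r\ge\delta$. On $B_{2r}$ write $\phi=\phi_1+\phi_2$, where $\phi_1=-c_d^{-1}G*(1_{B_{2r}}\Delta\phi)$. There $|\phi_1|\le C\Lambda r^2$ and $|\nabla\phi_1|\le C\Lambda r$. The function $\phi_2$ is harmonic, is bounded below by $-C\Lambda r^2$, and satisfies $\phi_2(0)\le C\Lambda r^2$. Harnack's inequality and the gradient estimate for harmonic functions give

$$|\nabla\phi|\le C\Lambda r\quad\text{on }B_r.$$

Next apply the interior gradient estimate for Poisson's equation to the first derivatives of $\phi$ on $B_{2\delta}$. It gives $|\nabla^2\phi|\le C\Lambda$ on $B_\delta$. Since $\nabla\phi(0)=0$, we conclude that $|\nabla\phi(\xi)|\le C\Lambda|\xi|$ for all $\xi$. So the second term in (15) has modulus at most $C\Lambda|w_k|$. ∎

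**Lemma 3.6.** *Assume (H). For every collision-free $x$ there is a collision-free Lipschitz path $z$ on $[0,1]$ from $x$ to a point of $\mathcal F_N$ such that*

$$\int_0^1\big(\|\dot z\|^2+\|\nabla E(z)\|^2+\mathcal E(z)\big)\,dt\le C\big(\mathcal E(x)+\operatorname{dist}(x)^2\big).$$

*Proof.* Along a path ending in $\mathcal F_N$ we have $\mathcal E(z(t))\le\int_0^1\|\nabla E(z)\|\,\|\dot z\|$. So it suffices to bound the *action* $\int(\|\dot z\|^2+\|\nabla E(z)\|^2)$.

Let $s\le d-2$. Choose $n\ge1$ such that $x$ is $2^n$-stable. No estimate will depend on $n$. Put $x^{(n)}=x$, and for $j=n-1,\dots,0$ choose

$$x^{(j)}\in\operatorname{argmin}\big(E+2^{j-1}\|\cdot-x^{(j+1)}\|^2\big),\qquad\lambda_j=\|x^{(j+1)}-x^{(j)}\|.$$

Minimality gives $\|\nabla E(x^{(j)})\|=2^j\lambda_j$ and $2^{j-1}\lambda_j^2\le E(x^{(j+1)})-E(x^{(j)})$. Summing and using the Cauchy–Schwarz inequality,

$$\sum_j2^j\lambda_j^2\le2\mathcal E(x),\qquad\|x-x^{(0)}\|\le\sum_j\lambda_j\le2\sqrt{\mathcal E(x)}.\tag{16}$$

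The configurations $x^{(j+1)},x^{(j)}$ form a monotone pair, and both are $(\omega+2^{j+1})$-stable. By Lemma 3.5, $\|\nabla E\|\le C2^j\lambda_j$ on the segment between them. Traverse this segment at constant speed in time $2^{-j-2}$. Its action is at most $C2^j\lambda_j^2$. By (16), we reach $x^{(0)}$ before time $1/2$, with total action at most $C\mathcal E(x)$.

Let $y$ be a point of $\mathcal F_N$ nearest to $x^{(0)}$. These two configurations form a monotone pair, because $\mathcal F_N$ is invariant under relabelling. Both are $(\omega+1)$-stable, and $\nabla E(y)=0$. Traverse the segment between them in the remaining time. By Lemma 3.5 and (16), its action is at most

$$C\|x^{(0)}-y\|^2\le C\big(\mathcal E(x)+\operatorname{dist}(x)^2\big).$$

Now let $d=1$, and let $y\in\mathcal F_N$ be ordered like $x$. Solve

$$\dot z=-\nabla E(z)-\|x-y\|\frac{z-y}{\|z-y\|},\qquad z(0)=x,$$

until $z=y$, and then stay at $y$. There are no collisions, since $\frac d{dt}E(z)\le\frac14\|x-y\|^2$. Convexity gives $\frac d{dt}\|z-y\|\le-\|x-y\|$, so $y$ is reached by time $1$. The action equals $\int\|\dot z+\nabla E(z)\|^2+2\mathcal E(x)$. This is at most $\|x-y\|^2+2\mathcal E(x)\le C\mathcal E(x)$. ∎

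We now pass to discrete time. Put $n_h=\lceil1/h\rceil+1$, so that $n_hh\le3$, and

$$\Gamma(x)=\mathcal E(x)+\operatorname{dist}(x)^2+h\|\nabla E(x)\|^2.$$

**Lemma 3.7.** *Assume (H). For every collision-free $x$ there are $y\in\mathcal F_N$ and admissible trajectories of $n_h$ steps, from $x$ to $y$ and from $y$ to $x$, each with $\sum_ihD_i\le C\Gamma(x)$.*

*Proof.* Extend the path of Lemma 3.6 by constants to $\mathbb R$. For $\theta\in(0,h)$ put $z^i=z(ih-\theta)$, $0\le i\le n_h$. Then $z^0=x$ and $z^{n_h}=z(1)=:y$. This sequence and its reversal are admissible, because every agent is controlled.

In both directions, $\sum_ih\|v^i\|^2\le\int_0^1\|\dot z\|^2$. Put $\Phi=\|\nabla E\|^2+\mathcal E$. Since $\Phi(y)=0$,

$$\frac1h\int_0^h\sum_{i=1}^{n_h}h\,\Phi(z(ih-\theta))\,d\theta=\int_0^1\Phi(z)\,dt.$$

Choose $\theta$ for which the sum is at most its mean. The omitted term satisfies $h\Phi(z^0)\le\Gamma(x)$. The claim follows from (8) and Lemma 3.6. ∎

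### 3.3 Proof of Theorem 2.2

Let $(\psi,u)$ be optimal, and put $\Sigma(\tau)=\sum_{\tau\le t_i\le T-\tau}hD_i$.

**Step 1: the interior dissipation is bounded.** This needs an argument, because the storage function $-\gamma\kappa\|x\|^2$ in (9) is unbounded below.

By (6), $\|\psi^i\|^2\le C_1(1+D_i)$ for a constant $C_1\ge1$. Put $\ell_0=\max\{1,2C_1\gamma\kappa\}$ and $\tau_1=\ell_0+2$. We may assume $T\ge2\tau_1$.

The hypothesis gives $\Gamma(\psi^0)\le C$. Steer to $\mathcal F_N$ by Lemma 3.7 and stay there. By (9), this shows $V_M(\psi^0)\le T\bar g_N+C$. Now apply (9) to the first $n<M$ steps of the optimal pair. We obtain

$$\sum_{i<n}hD_i+\sum_{n\le i<M}h\|\psi^i\|^2\le\gamma\kappa\|\psi^n\|^2+C(1+T-t_n).\tag{17}$$

Let $S$ be the sum of $h\|\psi^i\|^2$ over the last $\lceil\ell_0/h\rceil$ indices below $M$. One of these indices, $n$, satisfies $\|\psi^n\|^2\le S/\ell_0$. For this $n$, (17) gives

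$$S\le C_1(\ell_0+1)+C_1\big(\gamma\kappa S/\ell_0+C\big)\le S/2+C.$$

Thus $S\le C$, and the right side of (17) is bounded. Since $t_n\ge T-\ell_0-1$, we obtain $\Sigma(\tau_1)\le C$.

**Step 2: comparison on a subinterval.** Let $p<q<M$ with $t_q-t_p\ge6$. Lemma 3.7 leads from $\psi^p$ to some $y\in\mathcal F_N$, and from some $y'\in\mathcal F_N$ to $\psi^q$.

The value $V_{M-p}(\psi^p)$ is at most the cost of the first transfer plus $V_{M-p-n_h}(y)$. By Lemma 2.1 we may replace $y$ by $y'$ in the last term. From $y'$, wait for $q-p-2n_h$ steps, perform the second transfer, and continue optimally from $\psi^q$.

By dynamic programming, $\sum_{i=p}^{q-1}hg(\psi^i,u^i)$ is therefore at most the cost of the two transfers and the waiting period. Apply (9) to both sides. The terms $\bar g_N$ cancel. So do the storage terms, because $\|y\|=\|y'\|$. Hence

$$\sum_{i=p}^{q-1}hD_i\le C\big(\Gamma(\psi^p)+\Gamma(\psi^q)\big).$$

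Let $L\ge1$ and $\varepsilon\ge0$ satisfy (10). By (8),

$$\sum_{i=p}^{q-1}hD_i\le CL(D_p+D_q)+C\varepsilon.\tag{18}$$

**Step 3: iteration.** We iterate on shrinking intervals, in the spirit of [10, 11, 13]. Let $\tau\ge\tau_1$ and $\ell\ge2$, and suppose that $T\ge2(\tau+\ell+3)$.

Each of the intervals $[\tau,\tau+\ell]$ and $[T-\tau-\ell,T-\tau]$ contains at least $\ell/(2h)$ grid points. Choose $t_p$ in the first and $t_q$ in the second with $D_p+D_q\le2\Sigma(\tau)/\ell$. By (18), for a constant $C_2\ge1$,

$$\Sigma(\tau+\ell+3)\le C_2\Big(\frac L\ell\,\Sigma(\tau)+\varepsilon\Big).$$

For smaller $T$ the left side is zero. Take $\ell=2C_2L$ and iterate. Since $\Sigma$ is nonincreasing,

$$\Sigma(\tau)\le C\big(e^{-c\tau/L}+\varepsilon\big)\qquad\text{for }\tau\ge\tau_1.\tag{19}$$

The sum in $\mathcal R(\tau)$ is at most $C\Sigma(\tau)$.

**Step 4: pointwise estimates.** Put $\tau_0=\tau_1+1$. Let $\tau\ge\tau_0$, $\tau\le t_q\le T-\tau$ and $0<\sigma\le\sigma_0$.

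The interval $[t_q-\sigma,t_q]$ contains at least $\sigma/h$ grid points. One of them, $t_p$, satisfies $D_p\le\Sigma(\tau-1)/\sigma$. We have $\operatorname{dist}(\psi^q)\le\operatorname{dist}(\psi^p)+W_2(\mu_{\psi^p},\mu_{\psi^q})$. So (10) and Lemma 3.4 give

$$\operatorname{dist}(\psi^q)^2\le C\Big(\frac L\sigma\,\Sigma(\tau-1)+\varepsilon+\sigma\epsilon_N\Big).\tag{20}$$

For (a), Lemma 3.2 allows any $\varepsilon>0$ in (19). Hence $\Sigma(\tau)\to0$ uniformly over the family. Insert this into (20) with $\sigma=\varepsilon$. Let $\tau\to\infty$, and then let $\varepsilon\to0$.

For (b), take $L=C$, $\varepsilon=CN^{-2/d}$ and $\sigma=\sigma_0$. Estimate (7) follows by applying (11) to a Fekete configuration nearest to $\psi^i$.

For (c), take $L=C$ and $\varepsilon=0$, so that $\Sigma(\tau)\le Ce^{-c\tau}$. Then choose $\sigma=\sigma_0e^{-c\tau/2}$. ∎

**Remark 3.8.** Assumption (H) entered only through Lemma 3.7. For any $0<s<d$, one can jump between $x$ and a nearest Fekete configuration in a single step. By (8), this gives Lemma 3.7 with $C/h$ in place of $C$. So for each fixed $h\le h_0$, statement (a) holds for all $0<s<d$, uniformly in $N$ and $T$.

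## 4 The turnpike property for $h=0$

For problem (1)–(2) we admit collision-free $H^1$ trajectories. Along them,

$$\frac d{dt}E_0(\psi)\le\frac14\big\|u-a(\psi-m(\psi))\big\|^2.\tag{21}$$

For fixed $N$, a bound on the cost thus keeps the agents apart. Minimizers then exist by the direct method. Define $\mathcal R$ with an integral and a maximum over $[\tau,T-\tau]$.

**Theorem 4.1.** *Assume (H) and $E(\psi(0))\le A$. Then statements (a), (b) and (c) of Theorem 2.2 hold for all optimal pairs of (1)–(2).*

*Proof.* We first check Lemma 2.1. Let $(\psi,u)$ start from $y'\in\mathcal F_N$, fix $y\in\mathcal F_N$, and put $r=\|\psi\|/\|y\|$. As before,

$$\dot r\ge\omega r^{-s-1}-ar-\|u\|/\|y\|.$$

Let $\varrho$ solve the corresponding equation with $\varrho(0)=1$. Then $\varrho y$ is the trajectory of the control $-\|u\|\,y/\|y\|$. Comparison gives $\varrho\le r$, and (21) shows that $\varrho$ stays positive. This trajectory costs no more than $(\psi,u)$, so the value is constant on $\mathcal F_N$.

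Lemmas 3.1 and 3.4 hold with derivatives in place of difference quotients, integrals in place of sums, and without the term $h\|v\|^2$. The path of Lemma 3.6 and its reversal replace Lemma 3.7. Steps 1–4 then apply with integrals in place of sums. ∎

## 5 An example with the implicit Euler scheme

Since (1) is stiff, one might prefer the constraint

$$\psi^{i+1}=\psi^i+h\big(f(\psi^{i+1})+u^i\big).\tag{22}$$

It has the same static problem. We admit all collision-free solutions of (22), as a direct method does when it optimizes over states and controls together.

**Proposition 5.1.** *Let $d\ge3$ and $s=d-2$. There is $c>0$ such that, for every $h\in(0,1]$ and for infinitely many $N$, the scheme (22) has a periodic solution with mean running cost at most $\bar g_N-c$. Hence Theorem 2.2(a) fails for (22), for every fixed $h$.*

*Proof.* Let $\theta$ be the largest of the angles $\frac\pi2,\frac\pi4,\frac\pi8,\dots$ for which $\alpha:=(1-\cos\theta)/h\le\kappa$. Then $\alpha\ge\min\{1,\kappa/4\}$. Let $O$ be the rotation by $\theta$ in the first two coordinates, and let $\Pi$ be the projection onto these coordinates.

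Fix a wedge of angle $\theta$ whose rotations under $O$ tile $\mathbb R^d$. Take the points of $\delta\mathbb Z^d\cap B_R$ that lie in the wedge at distance at least $\sqrt\delta$ from its boundary, together with all their rotations. The resulting set $\mathcal P$ is $O$-invariant and $\delta$-separated. It becomes equidistributed in $B_R$ as $\delta\to0$.

Put $N=2\#\mathcal P$, which is of order $\delta^{-d}$. For each $p\in\mathcal P$, place two agents at $p\pm\eta_p$, where

$$\frac1NK(2\eta_p)=\frac{Op-O^{-1}p}{2h}.$$

Since $|\Pi p|\ge\sqrt\delta$, we have $|\eta_p|\le C_h\delta^{(d-1/2)/(d-1)}=o(\delta)$.

In each step, move the "plus" agent of $O^{-1}p$ to $p+\eta_p$, and the "minus" agent of $Op$ to $p-\eta_p$. This motion is periodic. The two agents arrive with velocities

$$\alpha\Pi p\pm\tfrac1NK(2\eta_p)+o(1).$$

Consider the force on either of them from all agents except its partner. By separation, those within distance $r$ contribute at most $Cr$. By equidistribution, the total is therefore $K*\bar\mu(p)+o(1)=\omega p+o(1)$, uniformly in $p$. The attraction contributes $-ap+o(1)$. So (22) holds with the controls $\alpha\Pi p-\kappa p+o(1)$.

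Put $m_2=\int|\xi|^2d\bar\mu$. The running cost tends to

$$(1+\gamma\kappa^2)m_2-\frac{2\gamma}d\,\alpha(2\kappa-\alpha)m_2.$$

By Lemma 3.1 and (11), $\bar g_N\to(1+\gamma\kappa^2)m_2$. Since $\alpha(2\kappa-\alpha)\ge\kappa\min\{1,\kappa/4\}$, the first claim follows.

The periodic orbit can be reached in one step from any initial state. So the optimal cost is at most $T(\bar g_N-c)+O(1)$ as $T\to\infty$. Statement (a) would force it to be at least $T\bar g_N-o(T)$. ∎

## 6 Conclusion

Singular repulsion replaces the consensus turnpike by the set of weighted Fekete configurations. Under (H), the turnpike property holds in continuous time and for the explicit Euler scheme, uniformly in $N$, $T$ and $h\le h_0$. For Coulomb repulsion in dimension $d\ge3$, the approach to the uniform ball is exponential down to the unavoidable quantization error. In that case the implicit Euler scheme admits spurious periodic solutions that beat every steady state.

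Three questions remain open:

- For $s<d-2$ we have no explicit rate of decay.
- For $d\ge2$ and $d-2<s<d$ we have uniformity in $N$, but not in $h$.
- Our identification of the turnpike uses the homogeneity of the repulsion and the quadratic cost. Other kernels and costs require a different storage function.

## References

[1] Background on the turnpike phenomenon: E. Trélat and E. Zuazua, *Turnpike in optimal control and beyond: a survey*, arXiv:2503.20342.

[2] D. Balagué, J. A. Carrillo, T. Laurent and G. Raoul, *Dimensionality of local minimizers of the interaction energy*, Arch. Ration. Mech. Anal. 209 (2013).

[3] K. Bołbotowski and G. Bouchitté, *Sharp inequalities between Zolotarev and Wasserstein distances in $\mathcal P_2(\mathbb R^d)$*, arXiv:2511.00232.

[4] B. Bonnet-Weill, G. Colombo, D. Shishmintsev and E. Trélat, *Exponential turnpike theorems for nonlinear deterministic meanfield optimal control problems*, arXiv:2603.23303.

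[5] Y. Brenier, *Polar factorization and monotone rearrangement of vector-valued functions*, Comm. Pure Appl. Math. 44 (1991).

[6] L. A. Caffarelli, *The obstacle problem revisited*, J. Fourier Anal. Appl. 4 (1998).

[7] F. Cassini and C. Segala, *The turnpike control in stochastic multi-agent dynamics: a discrete-time approach with exponential integrators*, arXiv:2503.09549.

[8] D. Chafaï, A. Hardy and M. Maïda, *Concentration for Coulomb gases and Coulomb transport inequalities*, J. Funct. Anal. 275 (2018).

[9] Background on the elliptic estimates in Lemma 3.5: D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.

[10] T. Damm, L. Grüne, M. Stieler and K. Worthmann, *An exponential turnpike theorem for dissipative discrete time optimal control problems*, SIAM J. Control Optim. 52 (2014).

[11] C. Esteve-Yagüe, B. Geshkovski, D. Pighin and E. Zuazua, *Turnpike in Lipschitz-nonlinear optimal control*, Nonlinearity 35 (2022).

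[12] R. C. Fetecau, Y. Huang and T. Kolokolnikov, *Swarm dynamics and equilibria for a nonlocal aggregation model*, Nonlinearity 24 (2011).

[13] M. Gugat, *On the turnpike property with interior decay for optimal control problems*, Math. Control Signals Systems 33 (2021).

[14] M. Gugat, M. Herty, J. Liu and C. Segala, *The turnpike property for high-dimensional interacting agent systems in discrete time*, arXiv:2404.06134.

[15] M. Gugat, M. Herty and C. Segala, *The turnpike property for mean-field optimal control problems*, arXiv:2303.02005.

[16] M. Herty and Y. Zhou, *Exponential turnpike property for particle systems and mean-field limit*, arXiv:2406.17127.

[17] M. Herty and Y. Zhou, *Turnpike property for hierarchical optimal control problems: from particle systems to hydrodynamic equations*, arXiv:2510.15401.

[18] R. Jordan, D. Kinderlehrer and F. Otto, *The variational formulation of the Fokker–Planck equation*, SIAM J. Math. Anal. 29 (1998).

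[19] N. S. Landkof, *Foundations of Modern Potential Theory*, Springer, 1972.

[20] G. Loeper, *Uniqueness of the solution to the Vlasov–Poisson system with bounded density*, J. Math. Pures Appl. 86 (2006).

[21] R. J. McCann, *A convexity principle for interacting gases*, Adv. Math. 128 (1997).

[22] L. Mertz, V. Nersesyan and M. Rissel, *Controllability and exponential mixing in singular interacting particle systems*, arXiv:2607.08435.

[23] R. Peyre, *Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance*, ESAIM Control Optim. Calc. Var. 24 (2018).

[24] M. Rosenzweig, *Commutators, mean-field, and supercritical mean-field limits for Coulomb/Riesz gases*, arXiv:2603.02169.

[25] N. Rougerie and S. Serfaty, *Higher-dimensional Coulomb gases and renormalized energy functionals*, Comm. Pure Appl. Math. 69 (2016).

[26] S. Serfaty, *Mean field limit for Coulomb-type flows*, with an appendix by M. Duerinckx and S. Serfaty, Duke Math. J. 169 (2020).

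[27] C. Villani, *Topics in Optimal Transportation*, American Mathematical Society, 2003.
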